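\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathfrak{e}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Time-Changed Bessel Processes with Drift: Sharp Conditions for the Spectral Representation and a Queueing Application}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the eigenfunction expansion of the density of a Bessel process of index $\nu>-1$, with an additional locally bounded drift, evaluated at an independent positive random time. For constant drift and an inverse stable subordinator this expansion is due to Papi\'c, who requires $\nu<1/2$ when the process starts at the origin. We give a modified expansion which converges absolutely off the diagonal for every index, starting point and random time. For the unmodified expansion from the origin we find necessary and sufficient conditions for absolute convergence, for convergence, and for Riesz summability of order $\delta$. For the inverse of a subordinator with unbounded jumps they read $\nu<1/2$, $\nu<3/2$ and $\nu<3/2+\delta$, whatever the drift. If the supremum $J$ of the jump sizes is finite and $(N-1)J<t<NJ$, each threshold at time $t$ rises by $2(N-1)$. The results are applied to the heavy-traffic limit of an initially empty polling system.

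\bigskip
\noindent\textbf{Key words.} Bessel process, Fractional Bessel process, Inverse subordinator, Spectral representation, Transition density, Riesz means, Queueing theory.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60J60, 60G22, 34L10, 35R11, 60K25.

\section{Introduction}\label{intro}

When a constant drift is added to a Bessel process, the transition density can still be written down: \citet{Linetsky} expanded it in Laguerre polynomials and Whittaker functions. One reason to want such a formula comes from queueing theory, where this diffusion describes the workload of a polling system with switchover times in heavy traffic \citep{Coffman}.

To allow for periods during which the system is frozen, \citet{Papic} ran the process on the inverse of an independent $\alpha$-stable subordinator. The main result there, Theorem 3.4, states that Linetsky's expansion remains valid when the weight $e^{-\lambda t}$ is replaced by the Mittag-Leffler weight $\mathcal{E}_\alpha(-\lambda t^\alpha)$. The new weight decays only like $1/\lambda$, and for the process started at the origin the theorem is restricted to indices $\nu<1/2$. The origin is the empty system, so this is a case one would like to have in full.

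In this paper we remove the restriction and determine exactly when the original formula is valid. The drift may be any locally bounded measurable function, and the clock may be any independent random time $T$ with values in $(0,\infty)$. Theorem \ref{main} gives an absolutely convergent representation of the density, away from the starting point, for all $\nu>-1$. It also shows that the unmodified expansion from the origin, at any given interior point,
\begin{itemize}
\item converges absolutely if and only if $\E T^{-\nu/2-3/4}<\infty$;
\item is Riesz summable of order $\delta\ge0$ if and only if $\E e^{-\lambda T}=o(\lambda^{\delta/2-\nu/2-1/4})$ as $\lambda\to\infty$.
\end{itemize}
Order $\delta=0$ means ordinary convergence. In the setting of \citet{Papic}, the formula from the origin therefore holds, as an improper integral, precisely for $\nu<3/2$, and it diverges at every $x>0$ when $\nu\ge3/2$. Corollary \ref{explicit} supplies an explicit, absolutely convergent replacement for all $\nu\ge1/2$.

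Similar expansions are known for Pearson diffusions started inside their state space. They were obtained for inverse stable subordinators by \citet{LMS} and \citet{LPSS}, and for driftless subordinators with infinite L\'evy measure by \citet{ALP}; see also \citet{BLPV}. Those papers work with explicit eigenfunctions. We use instead the finite propagation speed of the wave equation, an idea that goes back to \citet{Levitan}, \citet{Hormander} and \citet{CGT}. The failure of pointwise inversion in high dimensions is also classical in harmonic analysis. The number $\nu+1/2$ is the critical index of \citet{Bochner} in dimension $2\nu+2$; see \citet{PT} for the wave equation approach and \citet{BG} for equiconvergence theorems for operators of Bessel type. What we add is an exact criterion which holds for every clock and needs neither smoothness of the drift nor information on the type of the spectrum.

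The paper is organized as follows. Section \ref{sec:bessel} collects the facts we need about the diffusion. Section \ref{sec:main} contains the main theorem, its form for inverse subordinators, and the explicit formula for the fractional Bessel process. Section \ref{sec:queue} returns to the polling system.

\section{Bessel process with drift}\label{sec:bessel}

Let $\nu>-1$ and $0<\ell\le\infty$, and let $b\colon[0,\ell)\to\R$ be a Borel function bounded on compact sets. Throughout,
\[
\gamma:=\nu+\tfrac12>-\tfrac12 .
\]
Let $(X(t),\,t\ge0)$ be the diffusion on $[0,\ell)$ with generator and speed density
\begin{equation}\label{gen}
\mathcal{G}f(x)=\frac12f''(x)+\Big(\frac{\gamma}{x}+b(x)\Big)f'(x),\qquad
\m(x)=2x^{2\gamma}\exp\Big(2\int_0^xb(s)\,ds\Big),
\end{equation}
and scale density $\mathfrak{s}=2/\m$. The origin is instantaneously reflecting if $\nu<0$ and is an entrance boundary if $\nu\ge0$. The process is killed if it reaches $\ell$.

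We use two standard facts \citep{IM,Fukushima}. First, $y\mapsto\E_yf(X(t))$ is continuous on $[0,\ell)$ for $f\in C_c[0,\ell)$. Second, the semigroup of $X$ on $L^2(\m)$ is $e^{-tH/2}$, where $H=-2\mathcal G$ is the self-adjoint operator associated with the closure of the form $\int (f')^2\m\,dx$ on $C_c^\infty[0,\ell)$.

Let $\varphi_\lambda$ solve $-\mathcal G\varphi=\lambda\varphi$ with $\varphi(0)=1$ and $(\m\varphi')(0+)=0$. It is given by
\[
\varphi_\lambda(x)=\sum_{n\ge0}(-2\lambda)^nh_n(x),\qquad h_0=1,\quad h_n(x)=\int_0^x\frac{1}{\m(s)}\int_0^sh_{n-1}(u)\m(u)\,du\,ds .
\]
For $u\le s\le x_0<\ell$ we have $\m(u)/\m(s)\le C(u/s)^{2\gamma}$. Since $2\gamma>-1$, induction gives
\begin{equation}\label{series}
0\le h_n(x)\le \frac{C^nx^{2n}}{(n!)^2},\qquad 0\le h_n'(x)\le\frac{2nC^nx^{2n-1}}{(n!)^2},\qquad 0\le x\le x_0,\ n\ge1 .
\end{equation}
Thus $\varphi_\lambda(x)$ is jointly continuous, real for real $\lambda$ and entire in $\lambda$, and it lies in the domain of $H$ near $0$. By the Weyl--Titchmarsh--Kodaira theorem \citep[Sections 8 and 9]{EGNT}, there is a locally finite measure $\rho$ on $[0,\infty)$ such that
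\begin{equation}\label{transform}
\hat f(\lambda)=\int_0^\ell f(x)\varphi_\lambda(x)\m(x)\,dx,
\end{equation}
defined for compactly supported $f\in L^2(\m)$, extends to a unitary map of $L^2(\m)$ onto $L^2(\rho)$. This map turns $H$ into multiplication by $2\lambda$.

The Bessel process with constant drift is the case $\ell=\infty$, $b\equiv\mu$. For $\mu\ne0$ and $\nu\ne-1/2$, put
\[
\beta=-\mu\gamma,\qquad k=k(\lambda)=\sqrt{2\lambda-\mu^2},\qquad \lambda_n=\frac{\mu^2}{2}\Big(1-\frac{\gamma^2}{(n+\gamma)^2}\Big).
\]
In our normalization, Proposition 1 of \citet{Linetsky} says that
$\varphi_\lambda(x)=e^{(ik-\mu)x}M(\gamma-i\beta/k,2\gamma;-2ikx)$, where $M$ is Kummer's function, and that
\begin{align}\label{rho}
\rho(d\lambda)={}&\mathbf 1_{\{\mu<0\}}\frac{(-2\mu)^{2\gamma+1}}{2\Gamma(2\gamma+1)}\,\varepsilon_0(d\lambda)
+\mathbf 1_{\{\beta>0\}}\sum_{n\ge1}\frac{\beta(2\beta)^{2\gamma}\,\Gamma(n+2\gamma)}{2\,n!\,(n+\gamma)^{2\gamma+2}\,\Gamma(2\gamma)^2}\,\varepsilon_{\lambda_n}(d\lambda)\nonumber\\
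&+\mathbf 1_{\{\lambda>\mu^2/2\}}\frac{(2k)^{2\gamma-1}}{2\pi}\,\frac{|\Gamma(\gamma+i\beta/k)|^2}{\Gamma(2\gamma)^2}\,e^{\pi\beta/k}\,d\lambda ,
\end{align}
where $\varepsilon_\lambda$ is the unit mass at $\lambda$. These formulas make our results explicit, but they play no part in the proof of the main theorem.

\section{Time-changed Bessel process}\label{sec:main}

Let $p(x,\tau;y)$ be the density at $x$ of $X(\tau)$ given $X(0)=y$, in the continuous version \eqref{heat} below. Let $T$ be a random variable with values in $(0,\infty)$, independent of $X$, and put $\e(\lambda)=\E e^{-\lambda T}$. Given $X(0)=y$, the variable $X(T)$ has the density
\[
p_T(x;y)=\E\,p(x,T;y),\qquad 0<x<\ell .
\]
Its formal spectral representation is
\begin{equation}\label{formal}
\m(x)\int_{[0,\infty)}\e(\lambda)\,\varphi_\lambda(x)\varphi_\lambda(y)\,\rho(d\lambda).
\end{equation}
With $\e(\lambda)=\mathcal E_\alpha(-\lambda t^\alpha)$ and $\rho$ as in \eqref{rho}, this is the formula of \citet[Theorem 3.4]{Papic}. The Riesz means of order $\delta\ge0$ of \eqref{formal} are
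\[
S^\delta_\Lambda(x;y)=\m(x)\int_{[0,\Lambda]}\Big(1-\frac{\lambda}{\Lambda}\Big)^{\delta}\e(\lambda)\,\varphi_\lambda(x)\varphi_\lambda(y)\,\rho(d\lambda).
\]
In particular, $S^0_\Lambda$ is the integral \eqref{formal} truncated at $\Lambda$. We read $s_+^0$ as $\mathbf 1_{\{s\ge0\}}$.

\subsection{Spectral representation of the density}\label{sec:rep}

Four lemmas precede the main theorem. They are best stated in the variable $r=\sqrt{2\lambda}$. We write $\varphi(x,r)=\varphi_{r^2/2}(x)$, denote by $\varrho$ the image of $\rho$ under $\lambda\mapsto r$, and put $\varrho_x(dr)=\varphi(x,r)^2\varrho(dr)$. Positive constants $c,C$ may depend on the diffusion, on the points or compact sets considered, on $\delta$, on orders of derivatives and on cut-off functions. In this subsection they never depend on $r$, $R$, $\Lambda$, $\tau$ or the law of $T$.

\begin{lemma}\label{L1}
Let $x_0<\ell$ and let $I\subset(0,x_0]$ be a compact interval of positive length.
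\begin{itemize}
\item[i)] $|\varphi(x,r)|\le C(1+rx)^{-\gamma}$ for $0\le x\le x_0$ and $r\ge0$.
\item[ii)] For large $r$ we have $|\partial_r^j\varphi(x,r)|\le C_jr^{-\gamma}$ for $x\in I$ and $j\ge0$, and $\int_I\varphi(x,r)^2dx\ge cr^{-2\gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{series}, $\varphi=1+O(|rx|^2)$ and $\varphi'/r=O(|rx|)$ as long as $|rx|$ stays bounded. This proves i) in that range.

Now let $r$ be complex, with $|\im r|\le1$ and $\re r$ large. The functions $u=x^\gamma\varphi$ and $v=x^\gamma\varphi'/r$ satisfy
\[
u'=\frac\gamma xu+rv,\qquad v'=-ru-\Big(\frac\gamma x+2b\Big)v .
\]
Put $Q=|u|^2+|v|^2$ and $P=\re(u\bar v)$. For a small fixed $\epsilon$ we have $Q\asymp|r|^{-2\gamma}$ at $x=\epsilon/|r|$. Between this point and $x_1=(1+2|\gamma|)/\re r$ the coefficients of the system are $O(|r|)$, so Gronwall's inequality gives $Q(x_1)\asymp|r|^{-2\gamma}$. On $[x_1,x_0]$,
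\begin{equation}\label{QP}
Q'=\frac{2\gamma}{x}\big(|u|^2-|v|^2\big)+O(Q),\qquad P'=\big(|v|^2-|u|^2\big)\re r+O(Q).
\end{equation}
Hence $Z=Q+2\gamma P/(x\re r)$ satisfies $Q/2\le Z\le 3Q/2$ and
\[
|Z'|\le C\Big(1+\frac1{x^2\re r}\Big)Z .
\]
The integral of the bracket over $[x_1,x_0]$ is bounded. Therefore $Q\asymp|r|^{-2\gamma}$ on $[x_1,x_0]$. This completes i), and Cauchy's estimates on discs of radius $1$ give the bounds on $\partial_r^j\varphi$.

Finally, for real $r$, integration of the second relation in \eqref{QP} gives $\int_I(v^2-u^2)\,dx=O(r^{-2\gamma-1})$. So $2\int_Iu^2dx=\int_IQ\,dx+O(r^{-2\gamma-1})\ge cr^{-2\gamma}$.
\end{proof}

\begin{lemma}\label{L2}
Let $I\subset(0,\ell)$ be a compact interval of positive length. For $x\in I$ and $R\ge0$,
\begin{equation}\label{upper}
\varrho_x([R,R+1])\le C,\qquad \varrho([R,R+1])\le C(1+R)^{2\gamma}.
\end{equation}
Moreover, there is $L>0$ such that, for $x\in I$ and all large $R$,
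\begin{equation}\label{lower}
\varrho_x([R,R+L])\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth function $\zeta$, equal to $1$ near $0$, with compact support so small that $I+\supp\zeta\subset(0,\ell)$. For $R\ge h\ge1$ put $z=R+ih$ and
\[
f(s)=\zeta(s-x)e^{iz|s-x|},\qquad f_1(s)=(-2\mathcal G-z^2)f(s)\quad(s\ne x).
\]
Then $|f_1(s)|\le CRe^{-h|s-x|}$. So in $L^2(\m)$ we have $\|f\|\asymp h^{-1/2}$ and $\|f_1\|\le CRh^{-1/2}$, with constants independent of $h$, $R$ and $x\in I$. The derivative $f'$ jumps by $2iz$ at $x$. Regarding the transforms \eqref{transform} as functions of $r$, Green's formula gives
\[
\frac{2iz\,\m(x)\varphi(x,r)}{r^2-z^2}=\frac{\hat f_1(r)}{r^2-z^2}-\hat f(r).
\]
For $r\ge0$ we have $|r^2-z^2|\ge hR$. By unitarity, the first term on the right has $L^2(\varrho)$-norm at most $Ch^{-3/2}$, while the second has norm $\asymp h^{-1/2}$. We fix $h$ so large that the first norm is at most half the second. Then
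\begin{equation}\label{poisson}
\int\frac{R^2\,\varrho_x(dr)}{|r-z|^2|r+z|^2}\asymp1,\qquad R\ge h,\ x\in I .
\end{equation}

The integrand is bounded below on $[R,R+1]$. This gives the first bound in \eqref{upper} for $R\ge h$, and for $R<h$ it follows from the local finiteness of $\varrho$. Integrating that bound over $x\in I$ and using Lemma \ref{L1} ii) gives the second bound.

The integrand in \eqref{poisson} is at most $((r-R)^2+h^2)^{-1}$. By \eqref{upper}, the region $|r-R|>L/2$ therefore contributes at most $C/L$. For large $L$ we conclude that $\varrho_x([R-L/2,R+L/2])\ge c$, which is \eqref{lower}.
\end{proof}

By Lemma \ref{L1} i), $|\varphi(x,r)|\le C(1+r)^{1/2}$ locally uniformly in $x\in[0,\ell)$. Together with \eqref{upper}, this shows that for a Schwartz function $F$ the operator $F(\sqrt H)$ has, with respect to $\m(x)dx$, the kernel
\begin{equation}\label{kernel}
\int F(r)\varphi(x,r)\varphi(y,r)\,\varrho(dr),
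\end{equation}
and that this kernel is continuous on $[0,\ell)^2$. Take for $F$ the function $g_\tau(r)=e^{-\tau r^2/2}$. Since $\E_yf(X(\tau))$ is continuous in $y$, we obtain for every $y\in[0,\ell)$
\begin{equation}\label{heat}
p(x,\tau;y)=\m(x)\int g_\tau\,d\omega,\qquad\text{where}\quad \omega(dr):=\varphi(x,r)\varphi(y,r)\,\varrho(dr).
\end{equation}

From now on $x\in(0,\ell)$ and $y\in[0,\ell)$ are fixed, and
\[
\kappa:=0\ \text{ if } y>0,\qquad \kappa:=\gamma\ \text{ if } y=0 .
\]
As $\varphi(0,r)=1$, the Cauchy--Schwarz inequality and \eqref{upper} give
\begin{equation}\label{growth}
|\omega|([R,R+1])\le C(1+R)^\kappa,\qquad R\ge0 .
\end{equation}
When $x\ne y$, we also fix an even real function $\eta\in C_c^\infty(-|x-y|,|x-y|)$ equal to $1$ near $0$, and put $\chi(r)=\frac1{2\pi}\int_\R\eta(s)e^{isr}ds$.

The next lemma says that $\omega$ has no low frequencies, so that one may integrate by parts against it as often as one likes. Its second assertion is a version of the inequality of \citet{Bohr}.

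\begin{lemma}\label{L3}
Let $x\ne y$ and let $F$ be an even Schwartz function. Then $\int(\chi*F)\,d\omega=0$, and for every $j\ge1$
\begin{equation}\label{bohr}
\Big|\int F\,d\omega\Big|\le C_j\int_\R|F^{(j)}(r)|(1+|r|)^\kappa\,dr .
\end{equation}
\end{lemma}

\begin{proof}
We first recall why waves travel at unit speed. Let $f\in C_c^\infty(0,\ell)$ be real and vanish to the right of $\xi_0$, and let $U(s,\cdot)=\cos(s\sqrt H)f$. Take a smooth nondecreasing $\psi$, bounded with all its derivatives, which vanishes exactly on $(-\infty,\xi_0]$. Multiplication by translates of $\psi$ preserves the form domain, and $U_{ss}=-HU$. Hence
\[
\frac{d}{ds}\int\psi(\xi-s)\big(U_s^2+U_\xi^2\big)\m(\xi)\,d\xi=-\int\psi'(\xi-s)\big(U_s+U_\xi\big)^2\m(\xi)\,d\xi\le0 .
\]
The integral on the left is zero at $s=0$. So for $s\ge0$ the function $U_s$, and hence $U$, vanishes on $\{\xi>\xi_0+s\}$.

Write $F(r)=\int_\R F_0(s)\cos(sr)\,ds$ with $F_0$ an even Schwartz function. Then
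\[
(\chi*F)(\sqrt H)=\int_\R\eta(s)F_0(s)\cos(s\sqrt H)\,ds .
\]
The kernel \eqref{kernel} of this operator is symmetric and continuous on $[0,\ell)^2$. By the previous paragraph it vanishes at all pairs of points whose distance exceeds $\max\supp\eta$, and in particular at $(x,y)$. This is the first assertion.

The function $\chi$ has integral $1$, and its higher moments vanish. Therefore
\[
\Theta_j(r):=\frac{1}{(j-1)!}\Big(r_+^{j-1}-\int_{-\infty}^r(r-s)^{j-1}\chi(s)\,ds\Big)
\]
equals $\frac1{(j-1)!}\int_r^\infty(r-s)^{j-1}\chi(s)\,ds$ for $r>0$. Thus $\Theta_j$ is bounded and decays faster than any power at $\pm\infty$. Its $j$th distributional derivative is $\varepsilon_0-\chi$, so
\begin{equation}\label{theta}
F-\chi*F=\Theta_j*F^{(j)} .
\end{equation}
By \eqref{growth}, $\int|\Theta_j(r-s)|\,|\omega|(dr)\le C_j(1+|s|)^\kappa$. Integrating \eqref{theta} against $\omega$ now gives \eqref{bohr}.
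\end{proof}

\begin{lemma}\label{L4}
Let $x\ne y$ and $\delta\ge0$. For all $\tau>0$, $R\ge4$ and $j\ge1$,
\begin{gather}
|g_\tau(r)-(\chi*g_\tau)(r)|\le C_j(1+|r|)^{-j},\label{filter}\\
\Big|\int g_\tau(r)\Big[1-\Big(1-\frac{r^2}{R^2}\Big)_+^\delta\Big]\omega(dr)\Big|\le C\Big(R^{\kappa-\delta}g_\tau(R/4)+\delta R^{-2}\Big).\label{gauss}
\end{gather}
\end{lemma}

\begin{proof}
By scaling,
\begin{equation}\label{gder}
|g_\tau^{(j)}(r)|\le C_j\min\big(\tau^{j/2},|r|^{-j}\big)\,g_\tau(r/2).
\end{equation}
For $\tau\le1$ the right-hand side is at most $C_j(1+|r|)^{-j}$, and \eqref{filter} follows from \eqref{theta}. For $\tau>1$ it follows from $0\le g_\tau\le g_1$.

To prove \eqref{gauss}, take two smooth functions $\psi,\zeta$ with values in $[0,1]$. Let $\psi$ be even, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $\zeta$ be $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\psi_R(r)=\psi(r/R)$, $\zeta_R(r)=\zeta(R-|r|)$ and $K(r)=(1-r^2/R^2)_+^\delta$. Then $g_\tau(1-K)=F_1+F_2-F_3-F_4$, where
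\begin{align*}
F_1&=g_\tau\psi_R(1-K), & F_2&=g_\tau(1-\psi_R),\\
F_3&=g_\tau(1-\psi_R)K\zeta_R, & F_4&=g_\tau(1-\psi_R)K(1-\zeta_R).
\end{align*}
The first three are even Schwartz functions. Fix an integer $j>\max(\kappa+3,\delta+1)$.
\begin{itemize}
\item If $\delta=0$, then $F_1=0$. Otherwise $F_1=R^{-2}r^2g_\tau(r)\psi_1(r/R)$ with a fixed $\psi_1\in C_c^\infty(\R)$. For $\tau\le1$ we have $|F_1^{(j)}|\le CR^{-2}(1+|r|)^{2-j}$ and apply \eqref{bohr}. For $\tau>1$ we have $|F_1|\le CR^{-2}r^2g_1$ and apply \eqref{growth}. In both cases $|\int F_1d\omega|\le CR^{-2}$.
\item $F_2$ is supported in $|r|\ge R/2$, where $|F_2^{(j)}|\le C|r|^{-j}g_\tau(R/4)$ by \eqref{gder}. So \eqref{bohr} gives $|\int F_2d\omega|\le CR^{\kappa+1-j}g_\tau(R/4)\le CR^{\kappa-\delta}g_\tau(R/4)$.
\item $F_3$ is supported in $1\le R-|r|\le R/2$. There $K=R^{-\delta}(R-|r|)^\delta(1+|r|/R)^\delta$, and Leibniz's rule gives $|F_3^{(j)}|\le CR^{-\delta}(R-|r|)^{\delta-j}g_\tau(R/4)$. So \eqref{bohr} gives $|\int F_3d\omega|\le CR^{\kappa-\delta}g_\tau(R/4)$.
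\item $F_4$ is supported in $R-2\le|r|\le R$, and $|F_4|\le CR^{-\delta}g_\tau(R/4)$. So \eqref{growth} gives $|\int F_4d\omega|\le CR^{\kappa-\delta}g_\tau(R/4)$.
\end{itemize}
Adding the four bounds proves \eqref{gauss}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $X$ be the diffusion \eqref{gen}, with $\nu>-1$ and $b$ locally bounded on $[0,\ell)$. Let $T$ be an independent random time with values in $(0,\infty)$. Let $x\in(0,\ell)$, $y\in[0,\ell)$ and $\delta\ge0$.
\begin{itemize}
\item[i)] If $x\ne y$, then $p_T$ is finite and continuous at $(x,y)$, and
\begin{equation}\label{modified}
p_T(x;y)=\m(x)\int_{[0,\infty)}\tilde\e(\lambda)\,\varphi_\lambda(x)\varphi_\lambda(y)\,\rho(d\lambda),\qquad
\tilde\e(\lambda)=\E\Big[\big(1-\eta(B(T))\big)\cos\big(\sqrt{2\lambda}\,B(T)\big)\Big],
\end{equation}
where $B$ is a standard Brownian motion independent of $T$. The weight $\tilde\e$ decays faster than any power of $\lambda$, and the integral converges absolutely. Moreover, for $\Lambda\ge8$,
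\begin{equation}\label{error}
\big|p_T(x;y)-S^\delta_\Lambda(x;y)\big|\le C\Big(\Lambda^{(\kappa-\delta)/2}\,\e(\Lambda/16)+\frac\delta\Lambda\Big),
\end{equation}
with $C$ independent of $\Lambda$ and of the law of $T$.
\item[ii)] If $y>0$, then $S_\Lambda^\delta(x;y)\to p_T(x;y)$ as $\Lambda\to\infty$; the limit can be infinite only when $x=y$. If $\E T^{-1/2}<\infty$, then \eqref{formal} converges absolutely.
\item[iii)] If $y=0$, then \eqref{formal} converges absolutely if and only if $\E T^{-\nu/2-3/4}<\infty$.
\item[iv)] The means $S_\Lambda^\delta(x;0)$ have a finite limit as $\Lambda\to\infty$ if and only if
\begin{equation}\label{criterion}
\lambda^{(\gamma-\delta)/2}\,\e(\lambda)\to0,\qquad\lambda\to\infty,
\end{equation}
and the limit is then $p_T(x;0)$. They are bounded if and only if the expression in \eqref{criterion} is bounded as $\lambda\to\infty$.
\end{itemize}
Whenever \eqref{formal} converges absolutely, it equals $p_T(x;y)$.
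\end{theorem}

\begin{proof}
Put $g(r)=\E g_T(r)=\e(r^2/2)$. This function decreases on $[0,\infty)$, and it tends to $0$ because $T>0$. The last sentence of the theorem follows from \eqref{heat} and Fubini's theorem.

\smallskip
\emph{Proof of i).} By \eqref{heat} and Lemma \ref{L3},
\[
p(x,\tau;y)=\m(x)\int(g_\tau-\chi*g_\tau)\,d\omega ,\qquad (g_\tau-\chi*g_\tau)(r)=\E\big[(1-\eta(B(\tau)))\cos(rB(\tau))\big].
\]
We put $\tau=T$ and take expectations. The bound \eqref{filter} is uniform in $\tau$, so with \eqref{growth} it justifies Fubini's theorem and gives the decay of $\tilde\e$. This proves \eqref{modified}. The same $\eta$ serves for all pairs near $(x,y)$, so continuity follows by dominated convergence, as for \eqref{kernel}. Taking expectations in \eqref{gauss}, with $R=\sqrt{2\Lambda}$, gives \eqref{error}.

\smallskip
\emph{Proof of ii) and iii).} For $0<y\ne x$, convergence follows from \eqref{error} with $\kappa=0$. For $y=x$ the measure $\omega$ is positive, and we use Tonelli's theorem and monotone convergence.

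Next, since $\kappa>-1$,
\[
\int_0^\infty g(r)r^\kappa\,dr=c_\kappa\,\E T^{-(\kappa+1)/2}
\]
with $0<c_\kappa<\infty$. If this is finite, then $\int g\,d|\omega|<\infty$ by \eqref{growth} and the monotonicity of $g$. This proves ii) and the sufficiency in iii), because $(\gamma+1)/2=\nu/2+3/4$.

If $y=0$, then \eqref{lower} and Lemma \ref{L1} i) give, for large $R$,
\[
|\omega|([R,R+L])\ge\frac{\varrho_x([R,R+L])}{\sup_{R\le r\le R+L}|\varphi(x,r)|}\ge cR^\gamma .
\]
Summing over consecutive intervals of length $L$, we see that $\int g\,d|\omega|<\infty$ forces $\int_0^\infty g(r)r^\gamma dr<\infty$. This is the necessity in iii).

\smallskip
\emph{Proof of iv).} Both sufficiency statements follow from \eqref{error} with $\kappa=\gamma$. For necessity we write a suitable test function as a superposition of Riesz kernels.

Let $L$ be as in \eqref{lower}, and let $\theta\ge0$ be smooth, supported in $[-1,L+1]$ and equal to $1$ on $[0,L]$. For large $R$ define $\Psi$ on $[0,\infty)$ by
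\[
\Psi(r^2)=R^\gamma\,\theta(r-R)\,\varphi(x,r).
\]
It is supported in $I_R=[(R-1)^2,(R+L+1)^2]$, an interval of length $O(R)$. By Lemma \ref{L1} ii), $|\Psi^{(j)}|\le C_jR^{-j}$. Since $y=0$, \eqref{lower} gives
\begin{equation}\label{test}
\int\Psi(r^2)g(r)\,\omega(dr)=R^\gamma\int\theta(r-R)g(r)\,\varrho_x(dr)\ge cR^\gamma g(R+L).
\end{equation}

Let $n=\lfloor\delta\rfloor+2$ and consider the fractional derivative
\[
w(u)=\frac{(-1)^n}{\Gamma(\delta+1)\Gamma(n-\delta-1)}\int_u^\infty(s-u)^{n-\delta-2}\,\Psi^{(n)}(s)\,ds,\qquad u\ge0 .
\]
The beta integral and Taylor's formula give
\begin{equation}\label{weyl}
\Psi(s)=\int_0^\infty(u-s)_+^\delta\,w(u)\,du,\qquad\text{and in particular}\qquad\int_0^\infty u^\delta w(u)\,du=\Psi(0)=0 .
\end{equation}
The function $w$ vanishes to the right of $I_R$. Within distance $R$ of $I_R$ its definition gives $|w|\le CR^{-\delta-1}$. Further to the left, $n$ integrations by parts give $|w(u)|\le CR\,|u-R^2|^{-\delta-2}$. Consequently
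\[
u^\delta|w(u)|\le CR^{\delta}\,W_R(u),\qquad W_R(u):=\frac1R\Big(1+\frac{|u-R^2|}{R}\Big)^{-2}.
\]

By \eqref{weyl} and Fubini's theorem, for every real $a$ the left-hand side of \eqref{test} equals
\[
\frac1{\m(x)}\int_0^\infty u^\delta w(u)\big(S^\delta_{u/2}(x;0)-a\big)\,du .
\]
Hence
\begin{equation}\label{converse}
R^{\gamma-\delta}g(R+L)\le C\int_0^{(R+L+1)^2}W_R(u)\,\big|S^\delta_{u/2}(x;0)-a\big|\,du .
\end{equation}
The kernel $W_R$ has total mass at most $2$, and its mass on any fixed bounded interval tends to $0$ as $R\to\infty$. The means are locally bounded in $u$. Therefore
\[
\limsup_{R\to\infty}R^{\gamma-\delta}g(R)\le C\limsup_{\Lambda\to\infty}\big|S^\delta_\Lambda(x;0)-a\big| .
\]
If the means converge, we take their limit for $a$ and obtain \eqref{criterion}. If they are bounded, we take $a=0$. This completes the proof.
\end{proof}

\begin{remark}
For $\delta=0$ we have $w=-\Psi'$, which is supported in $I_R$. So \eqref{converse} can be sharpened to
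\begin{equation}\label{window}
\sup_{2\Lambda\in I_R}\big|p_T(x;0)-S^0_\Lambda(x;0)\big|\ge cR^\gamma g(R+L)
\end{equation}
for all large $R$. This is a lower bound to set against \eqref{error}.
\end{remark}

\begin{remark}
The conditions in iii) and iv) involve neither $x$ nor $b$. The expansion from the origin thus converges at every interior point or at none, whether the spectrum is discrete, continuous or mixed. For $\delta\ge\nu+1/2$, condition \eqref{criterion} holds for every clock.
\end{remark}

\subsection{Inverse subordinators}

Let $(D(s),\,s\ge0)$ be a subordinator without killing, not identically zero and independent of $X$. Denote its Laplace exponent by $\Phi$ and its L\'evy measure by $\Pi$. A drift is allowed, and $\Pi$ may be finite. For $t>0$ the variable
\[
E(t)=\inf\{s>0: D(s)>t\}
\]
takes values in $(0,\infty)$. We apply Theorem \ref{main} with $T=E(t)$ and write $\e_t(\lambda)=\E e^{-\lambda E(t)}$. Constants may now depend on $D$ and $t$.

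If $\Pi\ne0$, let $J=\sup\supp\Pi\in(0,\infty]$, and let $N=N(t)$ be the least integer $n\ge1$ with $nJ>t$. This is the smallest number of jumps whose sum can exceed $t$. If the jumps are unbounded, then $N=1$ for all $t$.

The first part of the next lemma is known for driftless subordinators with infinite L\'evy measure \citep[Proposition 3.2 of the arXiv version]{ALP}. The second reflects the familiar role of the minimal number of jumps in small-time estimates \citep{Picard}. We include a short proof of both.

\begin{lemma}\label{L5}
For all $t,\lambda>0$ we have $\e_t(\lambda)\le2\Phi(1/t)/\lambda$. If $\Pi\ne0$ and $t$ is not an integer multiple of $J$, then $\e_t(\lambda)\asymp\lambda^{-N}$ for $\lambda\ge1$.
\end{lemma}

\begin{proof}
Since $\{E(t)<s\}\subset\{D(s)>t\}\subset\{E(t)\le s\}$,
\[
\e_t(\lambda)=\lambda\int_0^\infty e^{-\lambda s}P(D(s)>t)\,ds .
\]
Markov's inequality applied to $1-e^{-D(s)/t}$ gives $P(D(s)>t)\le s\Phi(1/t)/(1-e^{-1})$. This proves the first assertion.

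For the second it suffices to show that $P(D(s)>t)\asymp s^N$ for $0<s\le1$. As $\Pi((t/N,\infty))>0$, with probability at least $cs^N$ there are $N$ jumps larger than $t/N$ by time $s$. This is the lower bound.

The upper bound for $N=1$ has just been proved. Let $N\ge2$, and put $t_0=t-(N-1)J>0$ and $\epsilon=t_0/(2N)$. The probability of $N$ or more jumps larger than $\epsilon$ by time $s$ is $O(s^N)$. If there are fewer and $D(s)>t$, then $D_\epsilon(s)>t_0$, where $D_\epsilon$ is $D$ with those jumps removed. For $q\ge0$ we have $\E e^{qD_\epsilon(s)}\le\exp(Csqe^{q\epsilon})$. Choose $q$ with $e^{q\epsilon}=s^{-1/2}$. Then the exponent is bounded for $s\le1$, so $P(D_\epsilon(s)>t_0)\le Ce^{-qt_0}=Cs^N$.
\end{proof}

\begin{theorem}\label{sub}
Let $X$ be as in Theorem \ref{main}, and let $t>0$, $T=E(t)$, $x\in(0,\ell)$ and $\delta\ge0$.
\begin{itemize}
\item[i)] If $y>0$, or if $y=0$ and $\nu<1/2$, then \eqref{formal} converges absolutely to $p_{E(t)}(x;y)$. If $\nu<3/2+\delta$, then $S^\delta_\Lambda(x;0)\to p_{E(t)}(x;0)$.
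\item[ii)] Let $y=0$, and suppose that $\Pi\ne0$ and that $t$ is not an integer multiple of $J$. Then \eqref{formal} converges absolutely if and only if
\[
\nu<2N-\tfrac32 ,
\]
and $S_\Lambda^\delta(x;0)$ has a finite limit, necessarily $p_{E(t)}(x;0)$, if and only if
\[
\nu<2N-\tfrac12+\delta .
\]
For $\nu=2N-\frac12+\delta$ the means are bounded but have no limit, and for larger $\nu$ they are unbounded. For every $\nu>-1$,
\begin{equation}\label{rate}
0<\limsup_{\Lambda\to\infty}\Lambda^{N-\nu/2-1/4}\,\big|p_{E(t)}(x;0)-S^0_\Lambda(x;0)\big|<\infty .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For $a>0$ we have $\Gamma(a)\,\E E(t)^{-a}=\int_0^\infty\lambda^{a-1}\e_t(\lambda)\,d\lambda$. By Lemma \ref{L5} this is finite for $a<1$, and under the assumptions of ii) it is finite exactly when $a<N$. Under the same assumptions, the expression in \eqref{criterion} is of exact order $\lambda^{(\gamma-\delta)/2-N}$; in general it is $O(\lambda^{(\gamma-\delta)/2-1})$. All assertions except \eqref{rate} now follow from Theorem \ref{main}. The upper bound in \eqref{rate} follows from \eqref{error} and the lower bound from \eqref{window}.
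\end{proof}

\begin{remark}
For the stable subordinator $N=1$, and the first sentence of part i) contains Theorem 3.4 of \citet{Papic} for $x>0$. Part ii) shows that the bound $\nu<1/2$ is exactly the condition for absolute convergence. It is not a condition for starting the process at the origin, as Remark 3.3 of that paper suggests.

When $t$ is a multiple of a finite $J$, Theorem \ref{main} still decides convergence in terms of $\e_t$, but we have not determined the order of $\e_t$ at such times.
\end{remark}

\begin{remark}
The choice $b(x)=-\vartheta x/2$ with $\vartheta>0$ makes $X^2$ a Cox--Ingersoll--Ross process. For $y=0$, the integral \eqref{formal} is then a constant multiple of $\m(x)\sum_{n\ge0}\e_t(\vartheta n)L_n^{\nu}(\vartheta x^2/2)$. So Theorem \ref{sub} also settles the convergence of the Laguerre expansion of this non-local Pearson diffusion when it starts at the boundary.
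\end{remark}

\subsection{The fractional Bessel process started at the origin}

Let now $\ell=\infty$, $b\equiv\mu\ne0$ and $\Phi(s)=s^\alpha$ with $0<\alpha<1$. Then $\e_t(\lambda)=\mathcal E_\alpha(-\lambda t^\alpha)$, and we write $p_\alpha(x,t;y)$ for $p_{E(t)}(x;y)$. In this case the cut-off $\eta$ in \eqref{modified} can be traded for finitely many explicit terms. For $q>0$ put $k_q=\sqrt{2q+\mu^2}$ and
\[
G_q(x)=\m(x)\,(2k_q)^{2\gamma-1}\,\frac{\Gamma(\gamma-\beta/k_q)}{\Gamma(2\gamma)}\,e^{-(\mu+k_q)x}\,U\Big(\gamma-\frac\beta{k_q},2\gamma;2k_qx\Big),
\]
where $U$ is the confluent hypergeometric function of the second kind.

\begin{cor}\label{explicit}
Let $\nu\ge1/2$, and let $n\ge1$ be an integer with $\nu<2n+1/2$. Choose distinct $q_1,\dots,q_n>0$, and let $a_1,\dots,a_n$ solve the Vandermonde system
\[
\sum_{j=1}^na_jq_j^{\,i-1}=\frac{t^{-i\alpha}}{\Gamma(1-i\alpha)},\qquad i=1,\dots,n ,
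\]
where $1/\Gamma$ is zero at the poles of $\Gamma$. Then, for all $x,t>0$,
\begin{equation}\label{closed}
p_\alpha(x,t;0)=\sum_{j=1}^na_jG_{q_j}(x)+\m(x)\int_{[0,\infty)}\Big(\mathcal E_\alpha(-\lambda t^\alpha)-\sum_{j=1}^n\frac{a_j}{\lambda+q_j}\Big)\varphi_\lambda(x)\,\rho(d\lambda),
\end{equation}
with $\rho$ given by \eqref{rho}. The integral converges absolutely.
\end{cor}

\begin{proof}
Let $T_q$ be an independent exponential time of rate $q$, so that $\E e^{-\lambda T_q}=q/(\lambda+q)$. We first check that $p_{T_q}(x;0)=qG_q(x)$.

Put $a=\gamma-\beta/k_q$, which is positive. The increasing and decreasing solutions of $\mathcal Gf=qf$ are
\[
f_+(x)=e^{-(\mu+k_q)x}M(a,2\gamma;2k_qx),\qquad f_-(x)=e^{-(\mu+k_q)x}U(a,2\gamma;2k_qx).
\]
By \citet[13.2.34]{NIST}, their Wronskian is
\[
W=(f_+'f_--f_+f_-')/\mathfrak s=(2k_q)^{1-2\gamma}\,\Gamma(2\gamma)/\Gamma(a).
\]
The classical formula for the Green function \citep[Chapter 4]{IM} gives $p_{T_q}(x;y)=q\,\m(x)f_+(y)f_-(x)/W$ for $0<y<x$. Letting $y\downarrow0$ and using the continuity in Theorem \ref{main} i), we get $p_{T_q}(x;0)=qG_q(x)$.

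Next, as $\lambda\to\infty$ \citep[Chapter 3]{GKMR},
\[
\mathcal E_\alpha(-\lambda t^\alpha)=\sum_{i=1}^n\frac{(-1)^{i-1}(\lambda t^\alpha)^{-i}}{\Gamma(1-i\alpha)}+O(\lambda^{-n-1}).
\]
By the choice of the $a_j$, the bracket in \eqref{closed} is $O(\lambda^{-n-1})$. Since $\gamma<2n+1$, the integral converges absolutely by \eqref{growth}. By dominated convergence it is the limit of its Riesz means of order $\gamma$. Theorem \ref{main} iv), applied to each of the clocks $E(t),T_{q_1},\dots,T_{q_n}$, identifies $\m(x)$ times this limit as $p_\alpha(x,t;0)-\sum_ja_jG_{q_j}(x)$.
\end{proof}

For $1/2\le\nu<5/2$ one term is enough, with $a_1=t^{-\alpha}/\Gamma(1-\alpha)$ and any $q_1>0$.

\section{Application to queueing theory}\label{sec:queue}

In the two-queue polling model of \citet{Coffman}, the scaled total workload converges in heavy traffic to the diffusion
\[
dV(t)=\Big(c+\frac{d}{V(t)}\Big)dt+\sigma\,dB(t).
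\]
Here $c$ measures the distance from critical load, $d>0$ is proportional to the mean switchover time per cycle, and $\sigma^2$ measures the variability of arrivals and services. Server breakdowns are modelled in \citet[Section 4]{Papic} by passing to $V(E(t))$, so that the jumps of $D$ are the repair periods.

The process $V/\sigma$ is of the form \eqref{gen} with $b\equiv c/\sigma$ and $\gamma=d/\sigma^2$. If the system starts empty, the density of $V(E(t))$ at $v>0$ is therefore $\sigma^{-1}p_{E(t)}(v/\sigma;0)$. For a stable subordinator and $c\ne0$, the previously available formula covers $d<\sigma^2$, that is, short switchovers only. Our results complete the picture.
\begin{itemize}
\item For $\sigma^2\le d<2\sigma^2$ the same formula is correct as an improper integral. Truncation at $\Lambda$ produces an error of order $\Lambda^{d/(2\sigma^2)-1}$, in the exact sense of \eqref{rate}.
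\item For $d\ge2\sigma^2$ that formula diverges at every $v>0$. Its Riesz means converge to the density precisely when $\delta>d/\sigma^2-2$.
\item For every $d\ge\sigma^2$, formula \eqref{closed} gives the density as an absolutely convergent expansion.
\end{itemize}

The same statements on convergence hold for every $c$ and every subordinator with unbounded jumps, such as the tempered stable or the gamma subordinator. In that generality \eqref{modified} takes the place of \eqref{closed}.

Finally, suppose that the repair periods have a finite supremum $J$ and that $(N-1)J<t<NJ$. By Theorem \ref{sub}, the unmodified expansion then converges if and only if $d<2N\sigma^2$. With bounded repair periods it thus becomes valid, for any switchover times, once $t$ is large enough.

\end{document}
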